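# AN UNCONDITIONAL POWER LAW FOR THE SENSITIVITY OF BATCH-NORMALIZED RESNETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sensitivity of batch-normalized residual networks at initialization is believed to grow as a power of depth. At finite width, this has been derived only from unverified hypotheses on the hidden layers. We prove a two-sided power law from mild assumptions on the input alone, for fully-connected and convolutional ReLU networks, up to a depth exponential in the width. Both exponents are positive and independent of the width. For residual units of $H$ layers and data with $k+1$ distinct directions, the upper exponent is $\frac12\big((e^{O(1/k)}\frac{\pi}{\pi-1})^H-1\big)$. This value is optimal, including the order $1/k$. The range of depths is also of optimal form: we exhibit a network whose sensitivity becomes stretched-exponential at a depth exponential in the width.

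## 1 INTRODUCTION

Skip connections and batch normalization are commonly credited with turning exponential growth with depth into polynomial growth. The most general form of this claim is Theorem 4 of Anonymous (n.d.); see also Labatie (2019). That theorem bounds the normalized sensitivity of a resnet between two powers of the depth. It *supposes* that, at every depth, the variance of the residual path and the sensitivity increment of each layer lie between constants. Its exponents are functions of these unknown constants, and the lower one need not be positive.

Verifying such hypotheses is difficult. The channels of the skip connection path are neither independent nor sign-symmetric (Li et al., 2021), and batch normalization divides by random variances that may be tiny. Balduzzi et al. (2017), Taki (2017), Panigrahi et al. (2018) and De & Smith (2020) obtain polynomial laws under simplifying assumptions such as independence. Yang et al. (2019) find the large-batch factor $\pi/(\pi-1)$ per layer at a symmetric fixed point of infinitely wide feedforward nets. Depth-uniform results at finite width concern linear activations (Daneshmand et al., 2020; Meterez et al., 2024) or assume geometric ergodicity (Joudaki et al., 2023a). The lower bounds of Soleymani et al. (2026) concern worst-case weights.

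In this paper, we remove all hypotheses on hidden layers. We express the sensitivity through signal covariances (Theorem 1), deduce a power law with universal exponents (Theorem 2), and establish the limits of this law (Theorem 3). The key observation is that any amplification of noise also inflates the simplices spanned by data points, whose volume cannot outgrow the signal variance. The mean-field factor $\pi/(\pi-1)$ is therefore a worst-case bound, whether or not the signal approaches the mean-field fixed point.

## 2 PROPAGATION

**Clean propagation.** The input $\mathbf x\in\mathbb R^{n\times\cdots\times n\times N_0}$ is random and has $d$ spatial dimensions. Convolutions have extent $K$, periodic boundary conditions and $N$ output channels. The resnet starts from $\mathbf y^0=\omega^0*\mathbf x$ and is made of pre-activation units of $H\ge1$ layers (He et al., 2016):
$$\mathbf y^{l,0}=\mathbf y^{l-1},\qquad \mathbf y^{l,h}=\omega^{l,h}*\phi\big(BN(\mathbf y^{l,h-1})\big),\qquad \mathbf y^l=\mathbf y^{l-1}+\mathbf y^{l,H}.$$
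Here $\phi$ is the ReLU, and $BN$ standardizes each channel with its exact mean and variance over inputs and positions. We call the layers $\mathbf y^l$ the *trunk*, and the layers $\mathbf y^{l,h}$ with $1\le h<H$ the *inner layers*.

**Noisy propagation.** A unit white noise $\mathbf t^0=\mathbf t$ perturbs $\mathbf y^0$ and is propagated to first order:
$$\mathbf t^{l,0}=\mathbf t^{l-1},\qquad \mathbf t^{l,h}=\omega^{l,h}*\Big(\mathbf t^{l,h-1}\odot BN'(\mathbf y^{l,h-1})\odot\phi'\big(BN(\mathbf y^{l,h-1})\big)\Big),\qquad \mathbf t^l=\mathbf t^{l-1}+\mathbf t^{l,H}.$$
The factor $BN'$ is the inverse standard deviation of the channel, and $\phi'(0)\in[0,1]$ is arbitrary. Only second moments of $\mathbf t$ enter our theorems, so we take it Gaussian.

**Further scope.** This is the model of Anonymous (n.d.), preceded by a random convolution as in its experiments. Fully-connected networks correspond to $d=0$.

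## 3 INPUT DATA RANDOMNESS

A *site* is a pair $p=(\mathbf x,\alpha)$, with $\alpha$ a uniform spatial position. Let $\mathcal H=L^2(p)$, with norm $\|\cdot\|$ and centering projection $P$. In a given layer, $Y_c\in\mathcal H$ is the centered signal in channel $c$, and $T_c(p,\mathbf t)$ is the propagated noise, with norm taken in $L^2(p,\mathbf t)$. The moments and the *normalized sensitivity* are
$$\mu_2(\mathbf y)=\operatorname{avg}_c\|Y_c\|^2,\qquad \mu_2(\mathbf t)=\operatorname{avg}_c\|T_c\|^2,\qquad \zeta^l=\Big(\frac{\mu_2(\mathbf t^l)\,\mu_2(\mathbf y^0)}{\mu_2(\mathbf y^l)}\Big)^{1/2}.$$

Let $\mathbf r(p)\in\mathbb R^{K^dN_0}$ be the input patch seen by the first convolution at $p$, minus its mean over sites. Our only assumption is the following.

**Assumption (A).** *The covariance of $\mathbf r$ has rank at least 3, and $\mathbb E\big[|\mathbf r|^{10}+|\mathbf r|^{-1}\big]<\infty$.*

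We let $k\ge2$ be any integer such that the support of $\mathbf r$ contains $k+1$ pairwise linearly independent vectors. Under (A), $k=2$ is always admissible. If $\mathbf r$ has a density, every $k$ is admissible.

## 4 MODEL PARAMETERS RANDOMNESS

Weights are independent centered Gaussians of variance $2/\text{fan-in}$ (He et al., 2015). Let $S_\nu$ be the unitary shift of $\mathcal H$ by the kernel offset $\nu$. Given a layer $(Y_c)$, the centered channels of the next layer are independent Gaussians with covariance
$$\Sigma'=PQP,\qquad Q=\operatorname{avg}_\nu S_\nu AS_\nu^*,\qquad A=2\operatorname{avg}_c\frac{\phi(Y_c)\otimes\phi(Y_c)}{\|Y_c\|^2}.\tag{1}$$
We have $0<\operatorname{Tr}\Sigma'\le2$, so batch normalization is almost surely well defined.

Let $\Sigma_{l,h}$ be the covariance (1) of $\mathbf y^{l,h}$ for $1\le h\le H$, and let $\Sigma_0$ be the covariance of $Y_c^0$. To the trunk we attach $\Sigma_l=\Sigma_0+\sum_{j\le l}\Sigma_{j,H}$, and we set $\Sigma_{l,0}=\Sigma_{l-1}$. Finally, let
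$$b(\Sigma)=\mathbb E_{g\sim\mathcal N(0,\Sigma)}\|g\|^{-2},\qquad \beta_l=\prod_{h=0}^{H-1}b(\Sigma_{l,h}).$$

**Further notation.** Unless called absolute, constants may depend on the law of $\mathbf x$ and on $H,K,d,k$. They never depend on $N$ or $l$.

## 5 BATCH-NORMALIZED RESNETS

**Theorem 1. Accumulated increments of the normalized sensitivity.** (proof in Appendix F.1) *Assume (A) and fix $\epsilon>0$. There exist $\kappa>0$ and, for each $\eta>0$, a constant $C_\eta$ such that for $N\ge C_\eta$, with probability at least $1-\eta$,*
$$\forall\,1\le l\le e^{\kappa N}:\qquad \Big|\,2\log\zeta^l+\log l-\sum_{j\le l}\beta_j\Big|\le\epsilon\log l+C_\eta .$$

**Discussion.** The sensitivity is thus determined, up to a factor $l^{\epsilon}$, by the spectra of the signal covariances. We do not assume that the noise is well-conditioned or independent of the signal.

**Theorem 2. Power law of the normalized sensitivity.** (proof in Appendix F.2) *There is an absolute constant $C_0$ with the following property. Assume (A), and set*
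$$\gamma_{\min}=1+10^{-4}\Big(\frac49\Big)^d,\qquad \gamma_{\max}=e^{C_0/k}\frac{\pi}{\pi-1},\qquad \tau_{\min}=\frac{\gamma_{\min}^H-1}2,\qquad\tau_{\max}=\frac{\gamma_{\max}^H-1}2.$$
*There exist $\kappa>0$ and, for each $\eta>0$, a constant $C_\eta$ such that for $N\ge C_\eta$, with probability at least $1-\eta$,*
$$\forall\,1\le l\le e^{\kappa N}:\qquad C_\eta^{-1}\,l^{\tau_{\min}}\le\zeta^l\le C_\eta\,l^{\tau_{\max}}.\tag{2}$$

**Discussion.** Eq. (2) is the power law of Anonymous (n.d.), with the supposed bounds on squared increments replaced by $\gamma_{\min}$ and $\gamma_{\max}$, and with the supposed bounds on variances eliminated. In particular, the exponent is exponential in $H$ for every admissible input.

If $\mathbf r$ has a density, $\tau_{\max}$ can be taken arbitrarily close to $\frac12\big((\frac{\pi}{\pi-1})^H-1\big)$, which is about $0.576$ for $H=2$. We have not optimized $C_0$ or $\gamma_{\min}$, and the proof gives no explicit width threshold.

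## 6 LIMITS OF THE POWER LAW

By the *$k$-simplex* we mean a fully-connected network whose input is uniform on the $k+1$ vertices of a regular simplex. It satisfies (A) for $k\ge3$.

**Theorem 3. Optimality of the power law.** (proof in Appendix G)

*(i) For the $k$-simplex with $k\ge3$, Theorem 2 is false if $\gamma_{\max}$ is replaced by any positive number smaller than $e^{2/k}\pi/(\pi-1)$.*

*(ii) Let $H=1$, and suppose that (A) holds except that the rank is at most 2. Then $\zeta^1\to\infty$ in probability as $N\to\infty$.*

*(iii) For the 3-simplex with $H=3$, there is a constant $C$ such that, at depth $L=\lceil e^{CN}\rceil$, we have $\zeta^L\ge\exp(L^{1/3})$ with probability tending to 1 as $N\to\infty$.*

**Discussion.** By (iii), no unconditional power law holds at all depths. The cause is a rare event in which a ReLU layer maps the data onto two points, after which batch normalization divides by a nearly vanishing variance.

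## 7 CONCLUSION

Our results on batch-normalized resnets are the following:

– The power law follows from assumptions on the input alone, with a positive exponent.

– Its worst-case factor per layer is $e^{\Theta(1/k)}\pi/(\pi-1)$.

– It lasts for exponentially many units in the width, and in general no longer.

The best value of $\gamma_{\min}$ remains open.

## REFERENCES

Anonymous. Statistical characterization of deep neural networks and their sensitivity. Manuscript under double-blind review, n.d.

D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, and B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? *ICML*, 2017.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115, 1994.

E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 10, 1982.

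H. Daneshmand, J. Kohler, F. Bach, T. Hofmann, and A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. *NeurIPS*, 2020.

A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.

S. De and S. L. Smith. Batch normalization biases residual blocks towards the identity function in deep networks. *NeurIPS*, 2020.

K. He, X. Zhang, S. Ren, and J. Sun. Delving deep into rectifiers. *ICCV*, 2015.

K. He, X. Zhang, S. Ren, and J. Sun. Identity mappings in deep residual networks. *ECCV*, 2016.

A. Joudaki, H. Daneshmand, and F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076, 2023a.

A. Joudaki, H. Daneshmand, and F. Bach. On the impact of activation and normalization in obtaining isometric embeddings at initialization. *NeurIPS*, 2023b.

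A. Labatie. Characterizing well-behaved vs. pathological deep neural networks. *ICML*, 2019.

M. Li, M. Nica, and D. Roy. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. *NeurIPS*, 2021.

A. Meterez et al. Towards training without depth limits: Batch normalization without gradient explosion. *ICLR*, 2024.

A. Panigrahi, Y. Chen, and C.-C. J. Kuo. Analysis on gradient propagation in batch normalized residual networks. arXiv:1812.00342, 2018.

A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, and P. Jaillet. On Lipschitz explosion in deep neural networks with normalization. arXiv:2611.08775, 2026.

M. Taki. Deep residual networks and weight initialization. arXiv:1709.02956, 2017.

B. Tsirelson. Quantum analogues of the Bell inequalities. *J. Soviet Math.*, 36, 1987.

G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, and S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019.

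## A GAUSSIAN COMPUTATIONS

For a trace-class $\Sigma\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, set $R(\Sigma)=\sum_{i\ge3}\lambda_i$ and $\rho(\Sigma)=R(\Sigma)/\operatorname{Tr}\Sigma$. By Ky Fan's principle, $R$ is monotone, concave and superadditive.

If $R(\Sigma)\ge3t$, then $\sum_i\min(\lambda_i,t)\ge3t$, as one sees by distinguishing $\lambda_3\ge t$ from $\lambda_3<t$. Hence
$$\textstyle\sum_iF(\lambda_i)\ge3F(t)\quad\text{for every concave increasing $F$ with $F(0)=0$.}\tag{3}$$

Define $\rho_0$ by $\log(1+1/\rho_0)=30e$. We treat normalization by a Laplace transform, as Yang et al. (2019) do.

**Lemma 1.** *Let $\Sigma=P\Sigma P$ have finite rank and trace 1. Let $g\sim\mathcal N(0,\Sigma)$, and set*
$$\hat g=g/\|g\|,\qquad w(u)=\mathbb Ee^{-u\|g\|^2},\qquad \Psi(\Sigma)=2\,\mathbb E\,\phi(\hat g)\otimes\phi(\hat g),\qquad r(p)=\Sigma(p,p)^{1/2}.$$
*Thus $b=b(\Sigma)=\int_0^\infty w$.*

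*(i) If $\rho(\Sigma)\ge\rho>0$, then $e^{-u}\le w(u)\le(1+2u\rho/3)^{-3/2}$. Moreover, for all $j\ge1$ and $y\in\mathcal H$,*
$$1\le b\le C(\rho),\qquad \int_0^\infty w^{1+2/j}\ge e^{-C(\rho)/j}\,b,\qquad \mathbb E\|y+g\|^{-5/2}\le C(\rho)(1+\|y\|^2)^{-5/4},$$
*where $C(\rho)$ depends on $\rho$ only.*

*(ii) Let $\xi$ be a standard Gaussian vector, jointly Gaussian with $g$. Under the density $e^{-u\|g\|^2}/w(u)$, it is centered Gaussian with a covariance $C_u$ such that $(1+2u)^{-1}I\preceq C_u\preceq I$. Every compression of $C_u$ has determinant at least $w(u)^2$.*

*(iii) We have $b\ge1+\frac25\lambda_1^2$. This does not require $\Sigma=P\Sigma P$.*

*(iv) We have $\operatorname{Tr}\Psi=1$, $\operatorname{Tr}P\Psi P\ge\frac12$ and $R(P\Psi P)\ge5\min(\rho(\Sigma),\rho_0)$. For $f\ge0$, we have $\langle f,\Psi f\rangle\ge\langle f,r\rangle^2/(2\pi)$.*

**Proof of (i).** Since $w(u)=\prod_i(1+2u\lambda_i)^{-1/2}$, the bounds on $w$ and $b$ follow from $\log(1+x)\le x$ and (3). Jensen's inequality for the density $w/b$ gives
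$$\int w^{1+2/j}\ge b\exp\Big(-\frac2{jb}\int w\log\frac1w\Big),$$
and $w\log\frac1w\le6w^{5/6}$ is integrable.

For the last bound, $\|y+g\|^{-5/2}$ is a constant multiple of $\int u^{1/4}e^{-u\|y+g\|^2}du$. Use $\mathbb Ee^{-u\|y+g\|^2}\le w(u)e^{-u\|y\|^2/(1+2u)}$ and split the integral at $u=1$. □

**Proof of (ii).** Realize $g$ and $\xi$ as linear functions of one standard Gaussian vector. Its tilted covariance has spectrum in $[(1+2u)^{-1},1]$ and determinant $w(u)^2$. The matrix $C_u$ is a compression of it, so interlacing gives the claims. □

**Proof of (iii).** Put $X=\|g\|^2$ and $p_j=\sum_i\lambda_i^j$. By Cauchy–Schwarz,
$$b-1=\mathbb E\frac{(X-1)^2}{X}\ge\frac{(\mathbb E(X-1)^2)^2}{\mathbb E(X-1)^2X}=\frac{4p_2^2}{8p_3+2p_2}\ge\frac25p_2.\qquad\square$$

**Proof of (iv).** By symmetry, $\Psi=\frac12\mathbb E\,\hat g\otimes\hat g+\frac12\mathbb E\,|\hat g|\otimes|\hat g|$, which gives the traces.

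The eigenvalues of $\mathbb E\,\hat g\otimes\hat g$ are $\int w(u)\lambda_i(1+2u\lambda_i)^{-1}du$, in the same order as the $\lambda_i$. Write $R=R(\Sigma)$. For $u\le1/R$, we have $w(u)\ge e^{-1}(1+u)^{-1}$ and $\sum_{i\ge3}\lambda_i/(1+2u\lambda_i)\ge R/3$. Therefore
$$R(P\Psi P)\ge\tfrac1{6e}R\log(1+1/R)\ge5\min(R,\rho_0).$$

Finally, $g$ is the sum of a vector proportional to the standard Gaussian $g(p)/r(p)$ and an independent remainder. Tilting by $|g(p)|$ doubles the second moment of this Gaussian, so the tilted mean of $\|g\|^2$ is at most 2. By Jensen's inequality, $\mathbb E|\hat g(p)|\ge\mathbb E|g(p)|/\sqrt2=r(p)/\sqrt\pi$. Conclude with $\langle f,\Psi f\rangle\ge\frac12\langle f,\mathbb E|\hat g|\rangle^2$. □

## B VOLUME OF A SIMPLEX AFTER A RELU LAYER

Let $u_0,\dots,u_k$ be a basis of $\mathbb R^{k+1}$, and let $\mu$ be a finite measure with finite second moment. Define two quadratic forms on $\mathbb R^{k+1}$ by
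$$G(z)=\Big|\sum_iz_iu_i\Big|^2,\qquad A_\mu(z)=2\int\Big(\sum_iz_i\phi(\langle u_i,\xi\rangle)\Big)^2d\mu(\xi).$$
Write $\mathcal N$ for the standard Gaussian law, and $s=1-1/\pi$. We repeatedly use Minkowski's inequality: $\det^{1/j}$ is superadditive on positive semidefinite $j\times j$ matrices.

Gram determinants serve as potentials in Joudaki et al. (2023b) and Meterez et al. (2024). To survive mean subtraction, we need their restrictions to a hyperplane.

**Lemma 2.** *For every linear hyperplane $E$, we have $\det A_{\mathcal N}|_E\ge\frac12s^{k-1}\det G|_E$.*

**Proof.** Let $r_{ij}$ be the cosine between $u_i$ and $u_j$. The Hermite expansion (Daniely et al., 2016) gives $(A_{\mathcal N})_{ij}=|u_i||u_j|\sum_{n}f_nr_{ij}^n$, with $f_n\ge0$, $f_0=1/\pi$, $f_1=1/2$ and $\sum_n f_n=1$. By the Schur product theorem,
$$A_{\mathcal N}\succeq A':=\tfrac12G+(s-\tfrac12)\,G\circ S,$$
where $S$ is a correlation matrix and $\circ$ is the entrywise product.

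We use the Clifford representation of correlations (Tsirelson, 1987). Write $S_{ij}=\langle n_i,n_j\rangle$ with unit vectors $n_i$. Take anticommuting real symmetric involutions $\Gamma_0,\dots,\Gamma_k$, of some size $q$. Then $O_i=\sum_an_{i,a}\Gamma_a$ is a symmetric involution, and $O_iO_j+O_jO_i=2S_{ij}I$. On $\mathbb R^{k+1}\otimes\mathbb R^q$, set
$$\mathbf O=\textstyle\bigoplus_iO_i,\qquad \mathbf G=G\otimes I,\qquad \mathbf A=\frac12\mathbf G+(s-\frac12)\mathbf O\mathbf G\mathbf O,\qquad \mathbf E=E\otimes\mathbb R^q.$$
For each unit $e\in\mathbb R^q$, the form $\mathbf A$ restricts to $A'|_E$ on $E\otimes e$. Fischer's inequality thus gives $\det\mathbf A|_{\mathbf E}\le(\det A'|_E)^q$.

The subspace $\mathbf E'=\mathbf E\cap\mathbf O\mathbf E$ is invariant under $\mathbf O$ and has dimension at least $(k-1)q$. On it, $\mathbf G$ and $\mathbf O\mathbf G\mathbf O$ have equal determinants. Minkowski's inequality gives $\det\mathbf A|_{\mathbf E'}\ge s^{\dim\mathbf E'}\det\mathbf G|_{\mathbf E'}$.

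Since $\mathbf A\succeq\frac12\mathbf G$, the same inequality holds between their Schur complements relative to $\mathbf E'$ in $\mathbf E$. As $s\ge\frac12$, we obtain $\det\mathbf A|_{\mathbf E}\ge s^{(k-1)q}2^{-q}(\det G|_E)^q$. □

The next lemma is uniform over arbitrarily ill-conditioned bases.

**Lemma 3.** *There is $\delta_k>0$ such that, whenever $\mu$ is within bounded-Lipschitz distance $\delta_k$ of $\mathcal N$, we have $\det A_\mu|_E\ge\frac12s^{k}\det G|_E$ for every basis and every hyperplane.*

**Proof.** Suppose that there are counterexamples $(\mu_n,(u_i^n),E_n)$ with $\mu_n\to\mathcal N$. Ratios of determinants are invariant under linear changes of variables. We may therefore assume that the $u_i^n$ are unit vectors and converge.

Group the indices into classes $a$ with distinct limits $e_a$. Use the variables $q_a=\sum_{i\in a}z_iu_i^n$, which range over $F_a^n=\operatorname{span}\{u_i^n:i\in a\}$. Then $G(q)=|\sum_aq_a|^2$. For arbitrary vectors $q_a\in\mathbb R^{k+1}$, put
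$$\psi_q(\xi)=\sum_a\mathbf 1_{\langle e_a,\xi\rangle>0}\langle q_a,\xi\rangle,\qquad A_\infty(q)=2\int\psi_q^2\,d\mathcal N.$$
The odd part of $\psi_q$ is $\frac12\langle\sum_aq_a,\xi\rangle$, so $A_\infty\succeq\frac12G$.

Fix $t>0$ and let $\Omega_t=\{|\xi|<1/t,\ \min_a|\langle e_a,\xi\rangle|>t\}$. For large $n$, we have $\sum_iz_i\phi(\langle u_i^n,\xi\rangle)=\psi_q(\xi)$ on $\Omega_t$. The functions $\psi_q$ form a fixed finite-dimensional space, and are continuous on the closure of $\Omega_t$. Letting $n\to\infty$ and then $t\to0$ yields
$$A_{\mu_n}\succeq(1-o(1))A_\infty.\tag{4}$$

*Case 1: the limits contain two distinct antipodal pairs $\pm e$ and $\pm e'$.* Choose one index in each of these four classes. The hyperplane $E_n$ contains a unit vector $z^n$ supported on these indices, with equal coefficients within each pair. Then $G(z^n)\to0$. Along a subsequence, the associated $\psi_q$ tends to a nontrivial combination of $|\langle e,\xi\rangle|$ and $|\langle e',\xi\rangle|$, which is nonzero.

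By (4), one eigenvalue of $A_{\mu_n}|_{E_n}$ relative to $G|_{E_n}$ tends to infinity, and the others are at least $\frac12-o(1)$. This is a contradiction.

*Case 2: there is at most one antipodal pair.* Suppose $\psi_q=0$ almost everywhere. For an unpaired class $a$, the gradient of $\psi_q$ jumps by $q_a$ across $e_a^\perp$, so $q_a=0$. The two remaining terms, if any, have disjoint supports and vanish too. Thus $A_\infty$ is positive definite.

In each class pick one vector $u=u_i^n$. Replace the basis of $F_a^n$ by $u$ and the vectors $u+f/n$, where $f$ runs over an orthonormal basis of $F_a^n\cap u^\perp$. This leaves $G(q)$ unchanged. Let $\tilde A_n(q)$ be the form $A_{\mathcal N}$ of the new basis. For $q_a=t_0u+\sum_ft_ff$, class $a$ contributes to it the function
$$t_0\,\phi(\langle u,\xi\rangle)+\sum_ft_f\,n\big[\phi(\langle u+f/n,\xi\rangle)-\phi(\langle u,\xi\rangle)\big].$$
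This function is $O(|q||\xi|)$, and equals $\mathbf 1_{\langle e_a,\xi\rangle>0}\langle q_a,\xi\rangle$ on $\Omega_t$ for large $n$. Hence $\tilde A_n(q)=A_\infty(q)+o(1)|q|^2$.

By (4) and positive definiteness, $A_{\mu_n}\succeq(1-o(1))\tilde A_n$. Lemma 2 applied to $\tilde A_n$ gives a contradiction, since $s<1$. □

## C GAUSSIANITY ACROSS CHANNELS

Let $\mathbf C$ be a finite-rank covariance on $\mathcal H\times\mathbb R^D$. Let $v>0$ be the trace of its first block, and $\Gamma$ its second block. A family $(Y_c,V_c)_{c\le N}$, with $V_c$ in the range of $\Gamma$, is *$\delta$-Gaussian for $\mathbf C$* if the empirical law of
$$\big(\|Y_c\|/\sqrt v,\ \Gamma^{-1/2}V_c\big)$$
is within $W_2$ distance $\delta$ of the law of the same expression under $\mathcal N(0,\mathbf C)$.

**Lemma 4.** *For all $D$ and $\delta$, there is $a>0$ such that the following holds for large $N$ and every $l$. Let $(\mathcal G_j)$ be a filtration and $(Y_c,V_c)=\sum_{j=0}^l\Delta_c^j$. Suppose that $\Delta^j$ is $\mathcal G_{j+1}$-measurable and that, given $\mathcal G_j$, the $\Delta_c^j$ are i.i.d. $\mathcal N(0,\mathbf C_j)$, with $\mathbf C_j$ of finite rank. Set $\mathbf C=\sum_j\mathbf C_j$. Then the probability that*
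$$v\text{ and all eigenvalues of }\Gamma\text{ lie in }[e^{-aN},e^{aN}]\tag{5}$$
*while the family is not $\delta$-Gaussian for $\mathbf C$ is at most $e^{-aN}$. For $l=0$, condition (5) can be dropped.*

**Proof.** *Reduction to finite dimension.* Let $\Pi y=J^{-1/2}(\pi_1(y),\dots,\pi_J(y))$, where the $\pi_i$ are isonormal Gaussian processes on $\mathcal H$, independent of each other and of everything else. Then $\mathbb E(|\Pi y|-\|y\|)^2\le2\|y\|^2/J$.

By Markov's inequality, with probability at least $\frac12$ over $\Pi$, the mean of $(|\Pi Y|-\|Y\|)^2$ is at most $8/J$ times that of $\|Y\|^2$, under both the empirical and the Gaussian law. Fix $J$ large. On this event, the Gaussian mean of $|\Pi Y|^2$ is at most $4v$, and $\delta/2$-closeness of the two laws of $(\Pi Y/\sqrt v,\Gamma^{-1/2}V)$ implies $\delta$-Gaussianity.

At the cost of a factor 2, it thus suffices to treat $X_c=(\Pi Y_c,V_c)\in\mathbb R^{D'}$ conditionally on $\Pi$, on the event that its accumulated covariance satisfies $\|\mathbf C'\|\le5e^{aN}$ and $\|\mathsf N\mathbf C'\mathsf N\|\le5$. Here $\mathsf N=\operatorname{diag}(v^{-1/2}I,\Gamma^{-1/2})$ has norm at most $e^{aN/2}$.

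*Completion of the covariance.* We use a device from martingale limit theory (see Bolthausen, 1982). Take a deterministic set of at most $e^{4aD'^2N}$ matrices such that each possible $\mathbf C'$ has a member $S$ with $0\preceq S-\mathbf C'\preceq e^{-2aN}I$.

For each $S$, stop the sum just before its accumulated covariance ceases to be $\preceq S$. This stopping is predictable. Then add a last increment, equal to the square root of the missing covariance applied to fresh standard Gaussians $\xi'_c$. For deterministic vectors $z_c$, the process
$$\exp\sum_c\Big(i\langle z_c,\text{partial sum}_c\rangle+\tfrac12\langle z_c,(\text{accumulated covariance})\,z_c\rangle\Big)$$
is a bounded martingale. Its final covariance is the deterministic matrix $S$. Hence the completed vectors are exactly i.i.d. $\mathcal N(0,S)$, say $S^{1/2}\xi_c$.

The $W_2$ distance from the empirical law of $(\xi_c)$ to $\mathcal N$ is $N^{-1/2}$-Lipschitz, and its mean tends to 0. By Gaussian concentration, it is at most $\delta/10$, and $\operatorname{avg}_c|\xi'_c|^2\le2D'$, except with probability $e^{-a_1N}$. Here $a_1>0$ does not depend on $a$. For small $a$, a union bound covers all $S$ with failure probability at most $\frac12e^{-aN}$.

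For the $S$ matching $\mathbf C'$, no stopping occurs. After applying $\mathsf N$, the added increment has root mean square $O(e^{-aN/2})$, under both the empirical and the Gaussian law. Also $\|\mathsf NS^{1/2}\|\le3$. The distance to be bounded is therefore at most $3\delta/10+o(1)$.

For $l=0$, condition on $\mathcal G_0$, rescale $Y$ and whiten $V$ beforehand. □

## D REGULAR LAYERS

**Conventions.** We fix a small $\epsilon$, then large $U$ and $m$, then a small $\delta$, then $a$ from Lemma 4 for the dimensions used below. The symbol $o_*$ denotes a quantity bounded by $e^{-a'N}$ for large $N$, with $a'>0$ independent of $l$ and $\kappa$. We put $L=\lfloor e^{\kappa N}\rfloor$ and choose $\kappa<a$ last, so that $L^2o_*\to0$. Constants $C$ do not depend on $\epsilon,U,m,\delta$ or $\eta$. Constants $C_U$ and $O_U(\cdot)$ may depend on $U$ and $m$.

**Probes.** We examine a layer with two kinds of random probes, independent of the weights.

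– A *signal probe* consists of independent sites $p_0,\dots,p_k$ and standard Gaussians $Z_{c,i}$. It gives $V_{c,i}=Y_c(p_i)+e^{-aN/2}Z_{c,i}$.

– A *noise probe* consists of a site $p$ and independent noises $\mathbf t_1,\dots,\mathbf t_m$. It gives $V_c=\big(Y_c(p),T_c(p,\mathbf t_1),\dots,T_c(p,\mathbf t_m)\big)$.

In a layer $(l,h)$ with $h\ge1$, the pairs $(Y_c,V_c)$ are conditionally i.i.d. Gaussian. In the trunk, they are sums as in Lemma 4: the $\sigma$-field $\mathcal G_0$ is generated by the sites, the first increment comes from $\omega^0$, $Z$ and the $\mathbf t_i$, and increment $j\ge1$ comes from $\omega^{j,H}$. In both cases Lemma 4 defines a *reference covariance* $\mathbf C$. Its first block is the operator $\Sigma$ of Section 4.

A probe is *good* if the family is $\delta$-Gaussian for $\mathbf C$ and, for a noise probe, $\Sigma(p,p)>0$.

**Quantities attached to a layer.** Let $q(p,\mathbf t)$ be the reference variance of $T_c(p,\mathbf t)$, and let $\Gamma_T$ be the $m\times m$ reference covariance of the $T_c(p,\mathbf t_i)$. Let $E=\{z:\sum_iz_i=0\}$. With expectations over probes only, set
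$$v=\operatorname{Tr}\Sigma,\qquad\theta=\mathbb Eq,\qquad\mathcal D=\mathbb E\det(\Gamma_T)^{1/m},\qquad\mathcal V(\Sigma)=\mathbb E\det\big((\Sigma(p_i,p_j))_{ij}|_E\big)^{1/k}.$$
The AM–GM inequality gives $\mathcal D\le\theta$ and $\mathcal V(\Sigma)\le v$. Both $\mathcal D$ and $\mathcal V$ are superadditive and shift-invariant, so averaging over shifts does not decrease them. Moreover $\mathcal V(PQP)=\mathcal V(Q)$. Further set
$$B=\big(\operatorname{avg}_c\|Y_c\|^{-5/2}\big)^{4/5},\qquad\Lambda=\big(\operatorname{avg}_c\|T_c\|^{20}\big)^{1/10},$$
$$M=\|Y\|_{10}^2+\|T\|_{10}^2+\|\Sigma(p,p)\|_5+\|q\|_5,$$
where the Lebesgue norms in $M$ are over uniform $c$ and over $(p,\mathbf t)$.

A layer of index $h$, with $h=0$ for the trunk, is *regular* if $M\le e^{aN/8}$ and each kind of probe is bad with probability at most $(h+1)e^{-aN/3}$. This is a property of the weights.

Put $\rho_*=\min(\rho(\Sigma_0),\rho_0)$, which is positive by (A), and $v_*=\min(\operatorname{Tr}\Sigma_0,\frac14)$.

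**Lemma 5.** *For large $N$, consider a regular layer with $v\ge v_*$ and $\rho(\Sigma)\ge\rho$, where $\rho\in\{\rho_*,\rho_0\}$. Write $b=b(\Sigma)$, and denote the next layer by primes. Then*
$$\|A-\Psi(\Sigma/v)\|+|\operatorname{Tr}A-1|\le\epsilon,\tag{6}$$
$$\theta'\le(1+\epsilon)b\,\theta+\epsilon B\Lambda+o_*,\qquad\mathcal D'\ge(1-\epsilon)b\,\mathcal D-o_*,\tag{7}$$
$$\mathcal V(\Sigma')\ge s\,e^{-C(\rho)/k}\,b\,\mathcal V(\Sigma)-o_*,\tag{8}$$
$$v/2\le\mu_2(\mathbf y)\le2v,\qquad\theta/2-o_*\le\mu_2(\mathbf t)\le2\theta+o_*.\tag{9}$$
*The constant $C(\rho)$ depends on $\rho$ only.*

**Proof.** Put $\sigma_c=\|Y_c\|/\sqrt v$. Take $g$ and $w$ from Lemma 1 for $\Sigma/v$, so that $vb=\int w\ge1$. Decompose
$$\sigma^{-2}=f_U(\sigma)+\sigma^{-2}e^{-U\sigma^2},\qquad f_U(\sigma)=\int_0^Ue^{-u\sigma^2}du.$$
Good probes exist, and $e^{-u\sigma^2}$ is $\sqrt u$-Lipschitz in $\sigma$. Hence
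$$\operatorname{avg}_ce^{-u\sigma_c^2}\le w(u)+\delta\sqrt u.\tag{10}$$

Consider a function of the probe with $L^5$ norm at most $C_U(1+M)^2$. By Hölder's inequality, its integral over bad probes is at most $C_Ue^{aN/4-4aN/15}=o_*$. This covers all the integrands for which we discard bad probes below. In particular, (9) follows from the definition of a good probe.

On a good probe, put $\Xi_c=\Gamma^{-1/2}V_c$. For uniform $c$, couple $(\sigma_c,\Xi_c)$ with its Gaussian counterpart $(\|g\|,\xi)$ at $L^2$ distance $\delta$. Let $e,e'$ be unit vectors in the range of $\Gamma$. The signs of $\langle e,\Xi_c\rangle$ and $\langle e,\xi\rangle$ differ with probability $O(\sqrt\delta)$, and $f_U$ is bounded and Lipschitz. Cauchy–Schwarz therefore gives
$$\operatorname{avg}_cf_U(\sigma_c)\phi(\langle e,\Xi_c\rangle)\phi(\langle e',\Xi_c\rangle)=\mathbb Ef_U(\|g\|)\phi(\langle e,\xi\rangle)\phi(\langle e',\xi\rangle)+O_U(\delta),\tag{11}$$
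$$2\operatorname{avg}_cf_U(\sigma_c)\phi'(\langle e,\Xi_c\rangle)^2\,\Xi_c\Xi_c^\top=\int_0^Uw(u)C_u\,du+O_U(\delta^{1/4}).\tag{12}$$
In (12), we used the symmetry $(g,\xi)\mapsto-(g,\xi)$ and Lemma 1(ii).

*Proof of (6).* Replace $\sigma^{-2}$ by $f_U(\sigma)$ in $A$ and in $\Psi$. By (10), this changes each by at most $2w(U)+2\delta\sqrt U$ in trace norm. On a good signal probe, (11) shows that the two truncated kernels, evaluated on $V$, differ in entry $(i,j)$ by $O_U(\delta)(\Gamma_{ii}\Gamma_{jj})^{1/2}/v$.

Integrating the square of entry $(0,1)$ bounds the Hilbert–Schmidt distance, and integrating entry $(0,0)$ bounds the difference of traces. Removing the perturbation $e^{-aN/2}Z$ costs $o_*$, because $\phi$ is Lipschitz.

*Proof of (7).* The matrix $\Gamma_T'$ is the average over shifts of
$$2\operatorname{avg}_c\phi'(Y_c(p))^2\,\vec T_c\vec T_c^\top/\|Y_c\|^2,\qquad\vec T_c=(T_c(p,\mathbf t_i))_{i\le m}.$$
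By (12) and $C_u\preceq I$, the part with weight $f_U$ contributes at most $(1+\epsilon)b\theta+o_*$ to $\theta'$. By Hölder's inequality with exponents $10,\frac54,10$, the rest is at most $2\Lambda B(\operatorname{avg}_ce^{-10U\sigma_c^2})^{1/10}$. By (10), this is at most $\epsilon B\Lambda$.

For the lower bound we may suppose that $\Gamma_T$ is invertible. Then $\vec T_c=\Gamma_T^{1/2}O\Xi_c$ with $OO^\top=I$. Apply (12), Minkowski's inequality and Lemma 1(ii). The $\det^{1/m}$ of the displayed matrix is at least
$$v^{-1}\Big(\int_0^Uw^{1+2/m}-O_U(\delta^{1/4})\Big)\det(\Gamma_T)^{1/m}.$$
For large $U$ and $m$, Lemma 1(i) gives the claim.

*Proof of (8).* On a good signal probe, for $u\le U$, let
$$\mu_u=w(u)^{-1}\operatorname{avg}_ce^{-u\sigma_c^2}\,\delta_{C_u^{-1/2}\Xi_c}.$$
By the coupling and Lemma 1(ii), $\mu_u$ is within bounded-Lipschitz distance $O_U(\delta)$ of $\mathcal N$.

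Let $\Phi$ be the matrix with rows $(2f_U(\sigma_c)/(Nv))^{1/2}\phi(V_c)$. Then $\Phi^\top\Phi=v^{-1}\int_0^Uw(u)A_{\mu_u}du$, where the basis defining $A_{\mu_u}$ consists of the rows of $\Gamma^{1/2}C_u^{1/2}$. By Lemma 1(ii), the Gram determinant of this basis on $E$ is at least $w(u)^2\det\Gamma|_E$. Lemma 3 and Minkowski's inequality give
$$\det(\Phi^\top\Phi|_E)^{1/k}\ge2^{-1/k}s\,v^{-1}\int_0^Uw^{1+2/k}\cdot\det(\Gamma|_E)^{1/k}.$$
For large $U$, the prefactor is at least $se^{-C(\rho)/k}b$. Also $\Gamma\succeq(\Sigma(p_i,p_j))_{ij}$.

Let $\Phi_0$ be $\Phi$ without the perturbation $Z$. Then $\Phi_0^\top\Phi_0\preceq(A(p_i,p_j))_{ij}$, $\mathbb E\|\Phi_0\|^2\le2(k+1)$ and $\mathbb E\|\Phi-\Phi_0\|^2=o_*$. Singular values are 1-Lipschitz. So replacing $\Phi$ by $\Phi_0$ changes the left side by at most $C\|\Phi-\Phi_0\|^{2/k}(\|\Phi\|+\|\Phi_0\|)^{2-2/k}$, whose mean is $o_*$. Integrate over probes and use $\mathcal V(\Sigma')\ge\mathcal V(A)$. □

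## E REGULARITY UP TO EXPONENTIAL DEPTH

### E.1 THE GOOD EVENTS

A subscript $l$ refers to the trunk layer $\mathbf y^l$. Let $\mathcal F_l$ be generated by the weights up to unit $l$, and $\mathcal G_l$ by the same weights except $\omega^{l,H}$. Let $\mathcal E_0^-$ be the sure event, and define recursively:

– $\mathcal E_l\in\mathcal F_l$: the event $\mathcal E_l^-$ holds, the trunk layer $l$ is regular, and
$$(1+B_l)M_l\le e^{aN/16},\qquad\forall j<l:\ \operatorname{avg}_c\|Y_c^l-Y_c^j\|^2\le3(l-j).\tag{13}$$

– $\mathcal E_{l+1}^-\in\mathcal G_{l+1}$: the event $\mathcal E_l$ holds and the inner layers of unit $l+1$ are regular.

For small $\epsilon$, Eq. (6), Lemma 1(iv) and the concavity of $R$ give
$$\tfrac12-2\epsilon\le\operatorname{Tr}\Sigma'\le1+\epsilon,\qquad R(\Sigma')\ge4\min(\rho(\Sigma),\rho_0).\tag{14}$$
Hence $\rho(\Sigma')\ge2\min(\rho(\Sigma),\rho_0)$. By superadditivity of $R$,
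$$\rho(\Sigma_l)\ge\big(1+\operatorname{Tr}\Sigma_{l,H}/v_l\big)\min(\rho(\Sigma_{l-1}),\rho_0).\tag{15}$$
By induction, every layer whose predecessors are regular has $\rho(\Sigma)\ge\rho_*$ and $v\ge v_*$. Moreover, there is a constant $l_0$ such that on $\mathcal E_l^-$, for $l\ge1$,
$$l/4\le v_l\le v_0+(1+\epsilon)l,\qquad\beta_l\le C/l,\qquad\rho(\Sigma_{l,h})\ge\rho_0\ \text{ if }l\ge l_0.\tag{16}$$

We will use two standard facts. First, a nonnegative supermartingale stays below $1/\eta$ times its initial mean with probability at least $1-\eta$. Second, for $r\ge2$, a fixed $x\in L^r$ and a symmetric random $Z\in L^r$,
$$\mathbb E\|x+Z\|^2\le\|x\|^2+(r-1)\mathbb E\|Z\|^2.\tag{17}$$
This is the 2-uniform smoothness of $L^r$ (Ball et al., 1994). It extends to Hilbert-valued $L^r$, since Hilbert spaces embed isometrically in $L^r$.

### E.2 LEMMA ON INNER LAYERS

**Lemma 6.** *On $\mathcal E_{l-1}$, we have $\mathbb P(\mathcal E_l^-|\mathcal F_{l-1})\ge1-o_*$, and*
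$$\mathbb E[\mathbf 1_{\mathcal E_l^-}M_l|\mathcal F_{l-1}]\le(1+CB_{l-1})M_{l-1},\qquad\mathbb E\Big[\mathbf 1_{\mathcal E_l^-}\sum_{h<H}B_{l,h}\Lambda_{l,h}\Big|\mathcal F_{l-1}\Big]\le CB_{l-1}\Lambda_{l-1}.$$

**Proof.** Hölder's inequality over channels gives
$$\|\Sigma'(p,p)\|_5+\|q'\|_5\le8BM,\qquad\theta'\le2B\Lambda.$$
Suppose that all layers so far are regular, and condition on them. Then $\mathbb EB'^{5/4}\le C$ by Lemma 1(i). Gaussian moment bounds give $(\mathbb EM'^5)^{1/5}\le CBM$ and $(\mathbb E\Lambda'^5)^{1/5}\le C\theta'$. By Hölder's inequality again,
$$\mathbb E(1+B')M'\le CBM,\qquad\mathbb EB'\Lambda'\le CB\Lambda.$$
Iterating along the unit gives both expectation bounds, with (17) used for the addition to the trunk.

By (13) and Markov's inequality, the first inner layer to be irregular violates $M\le e^{aN/8}$ only with probability $o_*$. By Lemma 4 and Markov's inequality, outside an event of probability $o_*$, its probes fail to be $\delta$-Gaussian with probability at most $e^{-aN/2}$.

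Finally, fix an offset $\nu$. Since $\phi(Y_c)$ has positive mean, $\Sigma'(p,p)=0$ forces $Y_c(p+\nu)>0$ for all $c$ in the previous layer. Every noise probe at $p+\nu$ in that layer is then bad. For layer $h$, such sites therefore have probability at most $he^{-aN/3}$. □

### E.3 LEMMA ON SMALL VARIANCES IN THE TRUNK

**Lemma 7.** *For all $t,\eta>0$ and large $N$, with probability at least $1-\eta$,*
$$\forall l:\qquad\mathbf 1_{\mathcal E_l^-}\prod_{j=0}^l(1+tB_j)\le C_{t,\eta}(l+1)^{Ct},$$
*where $C$ does not depend on $t$, $\eta$ or $\epsilon$.*

**Proof.** We adapt the proof of transience of random walks in dimension 3.

*Step 1: the mean covariance of a step varies slowly.* Let $\bar Q_l=\mathbb E[\Sigma_{l+1,H}|\mathcal F_l]$, which is a fixed function of $Y^l$. Work on $\mathcal E_l$ with $l\ge1$. Let $(1-\iota)l\le j\le l$, where $\iota$ is a small constant.

Feed both $Y^l$ and $Y^j$ through unit $l+1$. Let $e_h$ be the $\mathcal F_l$-conditional mean of the channel-averaged squared distance between the two normalized signals in layer $h$. We have $\|y/\|y\|-y'/\|y'\|\|\le2\|y-y'\|/\|y\|$. By (10), in a regular layer the fraction of channels with $\sigma_c^2\le x\le1$ is at most $C(x+\delta/x)$. ReLU, convolution and centering at most double mean squared distances.

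Split the channels according to whether $\sigma_c^2\le x$, and optimize over $x$. With (13), (16) and Lemma 6, we get
$$e_0\le C\sqrt{\delta+\iota},\qquad e_h\le C\sqrt{\delta+e_{h-1}}+o_*.$$
By (1), the trace norm of $\bar Q_l-\bar Q_j$ is at most $4\sqrt{e_{H-1}}$. It is thus as small as we wish for small $\iota,\delta$ and large $N$.

*Step 2: a metric.* Let $\tilde Q_l$ be the average of the $\bar Q_j$ over $(1-\iota)l\le j\le l$. On $\mathcal E_l$, concavity, (14) and Lemma 6 give $R(\tilde Q_l)\ge\rho_*$.

Put $G_l=(\tilde Q_l+\lambda I)^{-1/2}$ with $\lambda=\rho_*/200$. By (3), $\operatorname{Tr}G_l\tilde Q_lG_l\ge2.95$. Choose $\iota$ and $\delta$ so that the trace norm in Step 1 is at most $\lambda/20$. The choice of $\iota$ does not depend on $\epsilon$. On $\mathcal E_l$, we then have
$$\operatorname{Tr}G_l\bar Q_lG_l\ge2.9,\qquad\|G_l\bar Q_lG_l\|\le1.05.$$
Also $\|\tilde Q_{l+1}-\tilde Q_l\|\le C/l$ surely, so $G_{l+1}^2\succeq(1+C/l)^{-1}G_l^2$.

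*Step 3: a supermartingale.* Let $f(X)=(J+\|X\|^2)^{-1/4}$, with a constant $J\ge1$. Put $X=G_lY_c^l$ and $Z=G_l(Y_c^{l+1}-Y_c^l)$. Given $\mathcal F_l$, the vector $Z$ is centered, has covariance $G_l\bar Q_lG_l$, and has bounded moments of every order.

We have $\nabla^2f=-\frac12f^5I+\frac54f^9X\otimes X$ and $\|\nabla^3f\|\le Cf^7$. Moreover $f(X+xZ)^4\le2(1+\|Z\|^2)f(X)^4$ for $0\le x\le1$. Taylor's formula gives, on $\mathcal E_l$ and for large $J$,
$$\mathbb E[f(X+Z)|\mathcal F_l]\le f+\tfrac12(-1.45+1.3125)f^5+CJ^{-1/2}f^5\le f-f^5/20.$$

Set $F_l=\operatorname{avg}_cf(G_lY_c^l)$ and $\tilde B_l=(\operatorname{avg}_cf(G_lY_c^l)^5)^{4/5}\le1$. Since $\operatorname{avg}_cf^5\ge F_l\tilde B_l$, on $\mathcal E_l$ we obtain
$$\mathbb E[F_{l+1}|\mathcal F_l]\le F_l\exp(C/l-\tilde B_l/20).$$
Thus $\mathbf 1_{\mathcal E_{l-1}}F_l\exp\sum_{1\le j<l}(\tilde B_j/20-C/j)$ is a supermartingale. On $\mathcal E_l$, Jensen's inequality, (9) and (16) give $F_l\ge l^{-1/4}/C$. Hence, with probability at least $1-\eta/2$,
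$$\sum_{j\le l}\tilde B_j\le C\log(l+1)+C_\eta\quad\text{whenever $\mathcal E_l$ holds.}\tag{18}$$

*Step 4: removing $J$.* On $\mathcal E_l^-$, Lemma 1(i) gives $\mathbb E[\|Y_c^l\|^{-5/2}|\mathcal G_l]\le Cf(G_{l-1}Y_c^{l-1})^5$. So $\mathbb E[B_l|\mathcal G_l]\le C\tilde B_{l-1}$. Similarly $\mathbb EB_0\le C$. Therefore
$$\mathbf 1_{\mathcal E_l^-}\prod_{j\le l}(1+tB_j)\,\exp\Big(-Ct\sum_{j<l}\tilde B_j\Big)$$
is a supermartingale with bounded initial mean. Combine this with (18). □

### E.4 ALL LAYERS ARE REGULAR

**Lemma 8.** *For small $\kappa$, we have $\mathbb P(\mathcal E_L)\to1$ as $N\to\infty$.*

**Proof.** By Lemma 6, $\mathbf 1_{\mathcal E_l^-}M_l/\prod_{j<l}(1+CB_j)$ is a supermartingale, and $\mathbb EM_0\le C$ by (A). Together with Lemma 7, this shows that with probability at least $1-\eta$, we have $(1+B_l)M_l\le C_\eta(l+1)^C$ whenever $\mathcal E_l^-$ holds. Choose $\kappa<a/(32C)$. The first condition of (13) then follows from $\mathcal E_l^-$ for all $l\le L$.

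On $\mathcal E_l^-$, the second condition of (13) fails with probability at most $Le^{-aN}$. This is Lemma 4, applied to the increments $j+1,\dots,l$.

Now suppose $M_l\le e^{aN/16}$. Signal probes have $\Gamma\succeq e^{-aN}I$. Noise probes have $\Gamma\succeq\operatorname{diag}(\Sigma_0(p,p),I)$, where $\Sigma_0(p,p)$ is a constant multiple of $|\mathbf r(p)|^2$. By $\mathbb E|\mathbf r|^{-1}<\infty$ and Markov's inequality, a probe violates (5) with probability at most $C_Ue^{-aN/2}$. By Lemma 4 and Markov's inequality, the trunk is therefore regular outside an event of probability $o_*$.

Inner layers are covered by Lemma 6. Summing over the first failure gives $\mathbb P(\mathcal E_L)\ge1-\eta-L^2o_*$ for large $N$, and $\eta$ is arbitrary. □

## F NORMALIZED SENSITIVITY OF BATCH-NORMALIZED RESNETS

### F.1 PROOF OF THEOREM 1

Since $\theta_l\ge\theta_0=1$, Eq. (9) and (16) show that on $\mathcal E_L$, the quantity $(\zeta^l)^2$ is within constant factors of $\theta_l/l$.

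**Lower bound.** We have $\mathcal D_l\ge\mathcal D_0=1$. Iterating (7) along a unit and using superadditivity,
$$\mathcal D_l\ge\mathcal D_{l-1}\big(1+(1-\epsilon)^H\beta_l-o_*\big).$$
As $\beta_j\le C/j$, we get $\log\theta_l\ge\log\mathcal D_l\ge\sum_{j\le l}\beta_j-C\epsilon\log l-C$.

**Upper bound.** On $\mathcal E_l^-$, iterating (7) gives
$$\theta_{l,H}\le(1+\epsilon)^H\beta_l\theta_{l-1}+C\epsilon\sum_{h<H}B_{l,h}\Lambda_{l,h}+o_*.$$
Let $W_l=\theta_l+\sqrt\epsilon\,\Lambda_l$. By (17) with $r=20$,
$$\mathbb E[W_l|\mathcal G_l]\le W_{l-1}+(1+C\sqrt\epsilon)\theta_{l,H}.$$
Now $\beta_l$ is $\mathcal G_l$-measurable, $e^{-\beta_l}(1+\beta_l)\le1$, and $\epsilon\Lambda_{l-1}\le\sqrt\epsilon\,W_{l-1}$. Lemma 6 therefore gives
$$\mathbb E[\mathbf 1_{\mathcal E_l^-}e^{-\beta_l}W_l|\mathcal F_{l-1}]\le\mathbf 1_{\mathcal E_{l-1}}W_{l-1}\big(1+C\sqrt\epsilon/l+C\sqrt\epsilon\,B_{l-1}+o_*\big).$$
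Dividing $\mathbf 1_{\mathcal E_l^-}W_l\exp(-\sum_{j\le l}\beta_j)$ by the product of these last factors yields a supermartingale. Apply Lemma 7 with $t=C\sqrt\epsilon$, together with Lemma 8. With probability at least $1-\eta$,
$$\forall l\le L:\qquad\log\theta_l\le\sum_{j\le l}\beta_j+C\sqrt\epsilon\log l+C_\eta.$$
Since $C$ does not depend on $\epsilon$, the theorem follows. □

### F.2 PROOF OF THEOREM 2

**Upper bound.** We first show that the signal acquires volume in the first unit. For the layer $\mathbf y^0$ and fixed sites, $(A(p_i,p_j))_{ij}$ is an average of $N$ bounded i.i.d. matrices.

Its mean is positive definite when the $\mathbf r(p_i)$ are pairwise linearly independent. Indeed, the functions $\omega\mapsto\phi(\langle\omega,\mathbf r(p_i)\rangle)$ then have kinks on distinct hyperplanes, and so are linearly independent. By the definition of $k$, such tuples of sites have positive probability.

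The strong law of large numbers and Fatou's lemma give $\mathcal V(\Sigma_{1,1})\ge1/C$ with probability tending to 1. On $\mathcal E_L$, Eq. (8) then gives $\mathcal V(\Sigma_l)\ge\mathcal V(\Sigma_{1,H})\ge1/C$ for all $l\ge1$.

Put $\chi=se^{-C(\rho_0)/k}$, where $C(\rho_0)$ is the absolute constant of (8). For $l_0\le l\le L$, Eq. (8), (16) and superadditivity give
$$\mathcal V(\Sigma_l)\ge\mathcal V(\Sigma_{l-1})\big(1+\chi^H\beta_l-o_*\big).$$
On the other hand, $\mathcal V(\Sigma_l)\le v_l\le Cl$. Taking logarithms,
$$\sum_{j\le l}\beta_j\le\chi^{-H}\log l+C.$$
Theorem 1 with small $\epsilon$ gives the upper bound, with $C_0=C(\rho_0)+1$.

**Lower bound.** In any layer, let $r(p)=(\Sigma(p,p)/v)^{1/2}$ and $\bar r=\operatorname{avg}_\nu S_\nu r$. By (1), and likewise for $\Sigma_0$, the function $r^2$ is the average over the $K^d$ offsets of the shifts of a nonnegative function of mean 1. Keeping only the offsets common to two shifted kernels gives
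$$\langle S_\nu r,S_{\nu'}r\rangle\ge\prod_{i\le d}\big(1-|\nu_i-\nu'_i|/K\big).$$
The mean of $|\nu_i-\nu_i'|$ is at most $K/3$, so $\|\bar r\|^2\ge(2/3)^d$.

In a regular layer, (6) and Lemma 1(iv) give, for unit $f\ge0$,
$$\langle f,Qf\rangle\ge\langle f,\bar r\rangle^2/(2\pi)-\epsilon.\tag{19}$$
Thus $\|Q\|\ge\lambda-\epsilon$, where $\lambda=(2/3)^d/(2\pi)$. Also $\operatorname{Tr}Q\le1+\epsilon$. Centering decreases norms, so Lemma 1(iii) yields
$$b(\Sigma')\ge b(Q)\ge1+\tfrac25\lambda^2-C\epsilon.$$
For $H\ge2$, use this in the inner layers, and use $b(\Sigma_{l-1})\ge1/v_{l-1}$ in the trunk. We get
$$l\beta_l\ge(1+\tfrac25\lambda^2)^{H-1}-C\epsilon-C/l.$$

For $H=1$, write $\Sigma_l=P(\Sigma_0+\sum_{j<l}Q_j)P$, where $Q_j$ comes from trunk layer $j$. Let $i=\lceil l/2\rceil$. For $i\le j<l$, we have $r_j^2\ge(v_i/v_j)r_i^2$ pointwise, and $v_i/v_j\ge\frac14-C\epsilon-C/l$ by (14).

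Apply (19) with $f=\bar r_i/\|\bar r_i\|$ to each of these $Q_j$. The operator $\Sigma_0+\sum_{j<l}Q_j$ has norm at least $l(\lambda/8-C\epsilon)-C$, and trace at most $v_0+(1+\epsilon)l$. Lemma 1(iii) gives $l\beta_{l+1}\ge1+\lambda^2/160-C\epsilon-C/l$.

In both cases, $l\beta_l\ge(1+\lambda^2/160)^H-C\epsilon-C/l$. Since $1+\lambda^2/160>\gamma_{\min}$, Theorem 1 with small $\epsilon$ concludes. □

## G PROOF OF THEOREM 3

**Proof of (i).** Here $P\mathcal H$ has dimension $k$, and $\Sigma_0=v_0P/k$. By permutation symmetry, $P\Psi(P/k)P=\psi P/k$, with $\psi=1-\frac12\mathbb E\|\hat g\|_{L^1}^2$. Since $\hat g$ is independent of $\|g\|$,
$$\mathbb E\|\hat g\|_{L^1}^2=\mathbb E\|g\|_{L^1}^2\ge(\mathbb E\|g\|_{L^1})^2=2/\pi.$$
Hence $\psi\le1-1/\pi$. Also $b(vP/k)=k/((k-2)v)$.

Fix $l$. Use (6) with arbitrarily small $\epsilon$, Lemma 8, and the continuity of $\Psi$ and $b$ at $P/k$. As $N\to\infty$, we obtain in probability
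$$\beta_l\to\frac{\gamma^H}{l-1+v_0/\psi},\qquad\gamma=\frac k{(k-2)\psi}\ge e^{2/k}\frac\pi{\pi-1}.$$
By Theorem 1, for every fixed $l$ and all large $N$, we have $(\zeta^l)^2\ge l^{\gamma^H-1-\epsilon}/C_\epsilon$ with probability at least $2/3$. The constant $C_\epsilon$ does not depend on $l$. Taking $l$ large excludes any smaller exponent in (2). □

**Proof of (ii).** The variance $\theta_{1,1}$ is the average of the i.i.d. variables $2\,\mathbb P_p(Y_c^0(p)>0)/\|Y_c^0\|^2$. By symmetry their mean is $b(\Sigma_0)$, which is infinite in rank at most 2. So $\theta_{1,1}\to\infty$ in probability.

Given $\mathbf y^0$, the $\|T_c^{1,1}\|^2$ are i.i.d., with mean $\theta_{1,1}$ and variance at most $2\theta_{1,1}^2$. Hence $\mu_2(\mathbf t^1)\to\infty$ in probability. Meanwhile $\mu_2(\mathbf y^0)\to v_0$ and $\mathbb E\mu_2(\mathbf y^1)\le v_0+2$. □

**Proof of (iii).** Now $L=\lceil e^{C_2N}\rceil$, with $C_2$ chosen below, and $P\mathcal H$ has dimension 3.

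*Step 1: the signal stays nondegenerate.* Call a layer *close* if the empirical law of $Y_c/\sqrt v$ is within $W_2$ distance $\delta$ of $\mathcal N(0,\Sigma/v)$. The map $y\mapsto\phi(y/\|y\|)^{\otimes2}$ is bounded and continuous away from 0, and the trace-one covariances form a compact set. So for small $\delta$, a close layer satisfies (6). If $\rho(\Sigma)\ge\rho_0/2$, it also satisfies (14).

Call unit $l$ *faulty* if $\Sigma_{l-1}\succeq e^{-aN}lP$ and one of its layers $0,1,2$ is not close. Apply Lemma 4 with $V_c=Y_c$, dividing the trunk by $\sqrt l$. Each unit is faulty with probability at most $3e^{-aN}$. So, with probability tending to 1,
$$\sum_{l\le L\text{ faulty}}1/l\le e^{-aN/2}.$$
On this event, induction gives
$$v_l\ge l/5,\qquad\rho(\Sigma_l)\ge\rho_0\prod_{j\le l\text{ faulty}}(1-10/j)\ge\rho_0/2.$$
Indeed, these bounds at $l-1$ imply $\Sigma_{l-1}\succeq e^{-aN}lP$. A non-faulty unit then satisfies (14) and (15). A faulty unit multiplies $\rho$ by at least $1-2/v_l$, and at most $le^{-aN/2}$ of the first $l$ units are faulty.

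Call unit $l$ *ready* if trunk layer $l-1$ is close and $\rho(\Sigma_{l-1})\ge\rho_0/2$. This event lies in $\mathcal F_{l-1}$. With probability tending to 1, at least $L/2$ units are ready.

*Step 2: jumps are not undone.* Fix a vertex $\mathbf x_1$. The Jacobian at $\mathbf x_1$ satisfies
$$J_l=(I+W_3D_3W_2D_2W_1D_1)J_{l-1},\qquad J_0=I,$$
where $W_h$ is the weight matrix, and $D_h=\operatorname{diag}(\phi'(Y_c(\mathbf x_1))/\|Y_c\|)$ is computed in layer $h-1$.

Let $\mathrm{vol}_l$ be the volume spanned by the first $N-2$ columns of $J_l$, and let $\mathcal U$ be their span at depth $l-1$. Say that unit $l$ *jumps* if $\mathsf M=D_3W_2D_2W_1D_1$ has norm at least $\sqrt{2N}$ on $\mathcal U$.

Choose an orthonormal basis $(u_i)$ of $\mathcal U$ with orthogonal images $\mathsf Mu_i$. Then $\mathrm{vol}_l/\mathrm{vol}_{l-1}$ is the volume of the vectors $u_i+W_3\mathsf Mu_i$. Given $\mathcal G_l$, the perturbations $W_3\mathsf Mu_i$ are independent isotropic Gaussians.

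As a function of one vector, the inverse volume is proportional to the inverse distance to a subspace of codimension 3, and is thus superharmonic. Removing the perturbations one by one gives $\mathbb E[\mathrm{vol}_{l-1}/\mathrm{vol}_l|\mathcal G_l]\le1$. At a jump, one perturbation has standard deviation at least 2, and keeping it improves the bound to $\frac12$. Hence
$$2^{\#\{\text{jumps up to }l\}}/\mathrm{vol}_l\quad\text{is a supermartingale.}\tag{20}$$

*Step 3: ready units can jump.* In a ready unit, $\Sigma_{l,1}\succeq\rho_0P$. Moreover, at least $N/3$ trunk channels satisfy $Y_c(\mathbf x_1)>0$ and $\|Y_c\|^2\le Cl$.

By counting dimensions, there is a unit $e\in\mathcal U$ supported on these channels, such that $D_1e$ is orthogonal to the four post-activation vectors. We have $|D_1e|^2\ge1/(Cl)$. The vector $W_1D_1e$ is an isotropic Gaussian, independent of the signal in layer 1.

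With probability at least $e^{-CN}$, every centered channel of layer 1 has norm at most 1, is positive at $\mathbf x_1$, and is negative at the three other vertices. Then $D_2\succeq I$. The next post-activation vanishes except at $\mathbf x_1$, where it is a vector $z$ with entries in $[\sqrt2,\sqrt3]$.

Let $\omega$ be the first row of $W_2$. The variable $\langle\omega,z\rangle$ is Gaussian with variance in $[4,6]$. When it is positive, $(D_3)_{11}\ge1/\langle\omega,z\rangle$.

With probability at least $\frac12$, the component of $D_2W_1D_1e$ orthogonal to $z$ has squared norm at least $1/(Cl)$. In that case, conditionally on $\langle\omega,z\rangle$, we have $|\langle\omega,D_2W_1D_1e\rangle|\ge1/(C\sqrt{Nl})$ with probability at least $\frac12$. The unit jumps if moreover $0<\langle\omega,z\rangle<1/(2CN\sqrt l)$.

So a ready unit jumps with conditional probability at least $e^{-C_1N}L^{-1/2}$, where $C_1$ does not depend on $C_2$.

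*Step 4: conclusion.* Take $C_2=7C_1$. By comparison with a binomial variable, there are at least $\frac14L^{5/14}$ jumps with probability tending to 1. By (20), $\log\mathrm{vol}_L\ge\frac18L^{5/14}$ with probability tending to 1.

Finally, $\mu_2(\mathbf t^L)\ge\mathrm{vol}_L^{2/(N-2)}/(4N)$, while $\mathbb E\mu_2(\mathbf y^L)\le v_0+2L$ and $\mu_2(\mathbf y^0)\to v_0$. Since $5/14>1/3$ and $N=O(\log L)$, we obtain $\log\zeta^L\ge L^{1/3}$ with probability tending to 1. □
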